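# One, Two, or All: The Longest-Lived Modes of a Tree Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A δ-mode of a discrete distribution is a labeling more probable than every other labeling within Hamming distance δ. Modes disappear as δ grows. We ask which ones disappear last, and determine how many of them can be computed for a tree graphical model. Unless P = NP, the answer for every linear family of edge potentials is one, two, or all. For binary models, we list all δ-modes in O(Dδ) time per mode on any tree with D nodes. The previous bound is exponential in the degree and can be exponential in δ. For families generated by a Monge matrix on three or more labels, the two longest-lived modes take polynomial time and the third is NP-hard. For every other family, including the three-label Potts model, deciding whether a second δ-mode exists is NP-complete. Hardness holds in the strong sense on trees of degree three.

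## 1 Introduction

Chen, Liu, Metaxas and Zhao [4] describe a high dimensional discrete distribution by the nested sets $\mathcal M^1\supseteq\mathcal M^2\supseteq\dots\supseteq\mathcal M^D$ of its modes at increasing scales. This description gives each mode a measure of prominence that differs from its probability.

**Definition 1 (lifetime).** *The lifetime of $x\in\mathcal M^1$ is the largest $\delta\le D$ with $x\in\mathcal M^\delta$.*

A highly probable mode may be a slight variant of the best labeling. A long-lived mode is far from everything more probable than itself. The two major modes found in the microarray study of [4] are prominent in this second sense. The algorithm of [4] reaches such modes last, because it starts at $\delta=1$ and builds each scale from the previous one. We ask for them directly.

**Problem 1 (M longest-lived modes).** *Given a tree graphical model, compute $M$ modes of largest lifetime, or all modes if there are fewer than $M$.*

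For $M=1$ this is maximum a posteriori (MAP) inference. The case $M=2$ finds the scale at which the distribution becomes unimodal, a discrete counterpart of Silverman's critical bandwidth [13].

We settle the complexity of Problem 1 for every linear family of edge potentials (Theorem 3.1). The binary algorithm rests on a replacement property. Once its parent's label is known, a subtree has a canonical labeling that can be substituted into *any* mode. The local modes stored in [4] are then unnecessary. With three labels, a subtree can protect its parent against one change of label while exposing it to another. We show that this conflict encodes hypergraph coloring in every non-binary family.

The choice of ranking also matters. In a binary model, the $M$ longest-lived modes take time polynomial in $D$ and $M$, whereas the second most *probable* δ-mode is NP-hard to find (Corollary 4.6).

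**Related work.** Modes are tracked across bandwidths in [12, 13]. On chains, the most probable δ-modes take polynomial time [3], so our degree bound of three is the smallest possible. For trees, the bound of [4] contains a factor $L^d+\lambda^d$. Here $L$ is the number of labels, $d$ is the degree, and $\lambda$ counts local modes and can itself be exponential. Later search methods [5, 6] are faster in practice and handle cycles. To our knowledge, none has a polynomial guarantee on general trees.

Several of our ideas have precedents at $\delta=1$. Irfan and Ortiz [9] find equilibria of two-action games on trees by giving each child the feasible action most favorable to its parent. Turau [15] lists the fixed points of unweighted majority dynamics on trees through a hereditary set system. Our binary algorithm handles all scales and potentials, and its traversal is a reverse search [2]. Our Monge algorithm adapts Topkis's iteration for extreme equilibria [14] to Hamming balls. For larger neighborhoods, Apt et al. [1] use connected one-colored deviations to *verify* stability.

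Kobayashi, Kurita and Yamaguchi [11] prove that a second local optimum is NP-hard to find for several problems on general graphs. In our setting even the global optimum is easy. Kaznatcheev, Cohen and Jeavons [10] separate two labels from three on trees with respect to the length of improving paths. Small obstructions to the Monge property were used to classify global optimization problems in [7].

## 2 Background

**Tree models.** Let $T$ be a tree with $D$ nodes and label set $\mathcal L$. A labeling $x$ has probability proportional to $e^{-f(x)}$, where
$$f(x)=\sum_i h_i(x_i)+\sum_{(i,j)\in T}f_{ij}(x_i,x_j).$$
For $\delta\ge1$, $x$ is a *mode* if $f(x)<f(y)$ for all $y\ne x$ within Hamming distance δ. It is a *weak mode* if $f(x)\le f(y)$ for all such $y$. Like [4], our algorithms assume that distinct labelings have distinct potentials. Running times count arithmetic operations.

We use one result of [4, Sec. 3.1]: the minimizer of $f$ over a Hamming ball can be found in polynomial time, even if some labels are forbidden at some nodes. In particular, one can verify a mode and compute its lifetime in polynomial time.

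**Families of potentials.** A matrix is *separable* if it has the form $h(a)+h'(b)$. A *family* $\mathcal F$ is a linear space of rational $\mathcal L\times\mathcal L$ matrices that is closed under transposition and contains the separable matrices. A model *over* $\mathcal F$ has all $f_{ij}\in\mathcal F$ and arbitrary unary terms. A *contrast* of a matrix Φ is a column difference $\Phi(\cdot,b)-\Phi(\cdot,b')$.

Two labels are *twins* if all contrasts of all members of $\mathcal F$ agree on them. Exchanging twins at a node changes $f$ by an amount independent of the other nodes. At each node, only the cheapest label of each twin class is therefore needed, in a mode or in a competitor to it. We merge twins and let $L$ be the number of remaining labels.

A matrix Φ is *Monge* for an order of the labels if
$$\Delta(a,a';b,b'):=\Phi(a,b)+\Phi(a',b')-\Phi(a,b')-\Phi(a',b)\le0\qquad(a<a',\ b<b').$$

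**Definition 2.** *A family is* binary *if $L\le2$. It is* Monge *if $L\ge3$ and it is spanned by the separable matrices and one matrix that is Monge for some order. Otherwise it is* general.

For $L\ge3$, the potentials $J_{ij}|a-b|$ form a Monge family, as do the potentials $J_{ij}(a-b)^2$. The Potts potentials $J_{ij}\mathbb 1[a\ne b]$ form a general family, as do the unrestricted potentials of [4].

## 3 Method

**Theorem 3.1 (one, two, or all).** *Fix a family $\mathcal F$. The input is a tree model over $\mathcal F$, together with δ or $M$.*

1. *If $\mathcal F$ is binary, $\mathcal M^\delta$ can be listed with $O(D\delta)$ preprocessing and $O(D\delta)$ delay. Problem 1 takes time $O(MD^2\log D)$.*
2. *If $\mathcal F$ is Monge, Problem 1 takes polynomial time for $M\le2$, and deciding $|\mathcal M^\delta|\ge3$ is NP-complete.*
3. *If $\mathcal F$ is general, deciding $|\mathcal M^\delta|\ge2$ is NP-complete.*

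*Hardness holds on trees of maximum degree three. It holds for polynomially bounded integer potentials, and also for potentials without ties.*

Since lifetimes are computable, Problem 1 is NP-hard for $M=3$ in case 2 and for $M=2$ in case 3. We treat binary families in Sec. 3.1–3.3, Monge families in Sec. 3.4, and running times in Sec. 3.5. Hardness is proved in Sec. 4.

### 3.1 Verifying a binary mode

Root the tree. Write $\pi(v)$ for the parent of $v$ and $T_v$ for its subtree. Every $2\times2$ table equals $J\,\mathbb 1[a\ne b]$ plus a separable table. After renaming labels from the root downward, we may assume
$$f(x)=\sum_v h_v(x_v)+\sum_v J_v\mathbb 1[x_v\ne x_{\pi(v)}],\qquad J_v\ge0.$$
The root has a fictitious parent with label 0 and coupling 0.

The *cost* of a node set $S$ is the change in $f$ when $S$ is flipped. Each $v\in S$ contributes $\eta_v(x_v)=h_v(1-x_v)-h_v(x_v)$. Each edge leaving $S$ contributes $+J$ if its ends agree and $-J$ otherwise. A *patch* is a nonempty connected set of at most δ nodes with a common label.

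A labeling is a mode if and only if every patch has positive cost. To see this, split a set of at most δ nodes into its maximal patches. An edge between two of them contributes 0 to the cost of the set and $-J$ to each patch. The set therefore costs at least the sum of the costs of its patches.

Call a labeling $y$ of $T_v$ *$a$-stable* if every patch inside $T_v$ has positive cost when $\pi(v)$ has label $a$. Let $g_y(k)$ be the least cost of a patch in $T_v$ that contains $v$ and has at most $k$ nodes, omitting the edge to $\pi(v)$. Set $g_y(0)=\infty$. The message
$$m^a_y(k)=\begin{cases}\min\{J_v,\ g_y(k)\}&y_v=a,\\ -J_v&y_v\ne a\end{cases}\tag{3.1}$$
is the least contribution of $T_v$ and its parent edge to a patch that contains $\pi(v)$ and at most $k$ nodes of $T_v$. With $u$ ranging over the children of $v$,
$$g_y(k)=\eta_v(y_v)+\min_{\sum_u k_u\le k-1}\ \sum_u m^{y_v}_{y_{T_u}}(k_u).\tag{3.2}$$
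Thus $y$ is $a$-stable exactly when every $y_{T_u}$ is $y_v$-stable and
$$g_y(\delta)\pm J_v>0,\tag{3.3}$$
where the sign is positive if $y_v=a$. In particular, every $a$-stable $y$ satisfies $m_y^a\ge-J_v$.

### 3.2 Canonical labelings and global modes

We define labelings of $T_v$ from the leaves upward. The labeling $K_v^b$ gives $v$ the label $b$ and equals $C_u^b$ on the subtree of each child $u$. The *canonical labeling* $C_v^a$ is $K_v^a$ if this is $a$-stable, and $K_v^{1-a}$ otherwise. The next lemma says that it is the best choice for all budgets $k$ at once.

**Lemma 3.2.** *The labeling $C_v^a$ is $a$-stable, and $m^a_{C_v^a}\ge m^a_y$ pointwise for every $a$-stable $y$.*

*Proof.* We use induction from the leaves. Let $y$ be $a$-stable and put $b=y_v$. Its restrictions to the children's subtrees are $b$-stable. The induction hypothesis and (3.2) give $g_{K_v^b}\ge g_y$, so $K_v^b$ is $a$-stable by (3.3).

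Some $a$-stable labeling exists, namely the minimizer of the potential on $T_v$ given parent label $a$. Hence one of $K_v^0,K_v^1$ is $a$-stable, and so is $C_v^a$.

If $b=a$, then $C_v^a=K_v^a$, and the inequality follows from (3.1). If $b\ne a$, then $m_y^a=-J_v$, which is a lower bound for every $a$-stable labeling. □

**Theorem 3.3 (replacement).** *Let $x$ be a mode, $v$ a node, and $a=x_{\pi(v)}$. Replacing $x_{T_v}$ by $C_v^a$ gives a mode.*

*Proof.* Patches inside $T_v$ have positive cost by Lemma 3.2. Patches that avoid both $T_v$ and $\pi(v)$ keep their cost. Any other patch contains $\pi(v)$ and some number $k\ge0$ of nodes of $T_v$. Since $x_{T_v}$ is $a$-stable, the contribution of $T_v$ and its parent edge is at least $m^a_{C_v^a}(k)\ge m^a_{x_{T_v}}(k)$. So the patch costs at least as much as some patch of $x$ with the same part outside $T_v$. That cost is positive. □

### 3.3 Listing binary modes

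The *default* of $v$ in $x$ is the label of $v$ in $C_v^a$, where $a=x_{\pi(v)}$. Let $Z(x)$ be the set of nodes that do not carry their default. Reading from the root downward shows that $x\mapsto Z(x)$ is a bijection between labelings and node sets. Moreover, $Z(x)$ avoids $T_v$ exactly when $x_{T_v}=C_v^a$.

Number the nodes in depth-first preorder. By Lemma 3.2, the empty set encodes a mode. By Theorem 3.3, deleting the largest element from the code of a mode gives the code of another mode. The modes thus form a search tree rooted at the empty set.

It remains to recognize children in this search tree. Let $\beta_v(x)$ be the least cost of a patch of $x$ that contains $\pi(v)$ but not $v$. For the root, set $\beta_v(x)=\infty$.

**Lemma 3.4.** *Let $x$ be a mode, let $v$ exceed every element of $Z(x)$, and put $a=x_{\pi(v)}$. Then $Z(x)\cup\{v\}$ encodes a mode if and only if $K_v^0$ and $K_v^1$ are both $a$-stable and $\beta_v(x)>2J_v$.*

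*Proof.* The new labeling replaces $C_v^a=K_v^{x_v}$ by $K_v^{1-x_v}$, so both must be $a$-stable. Suppose they are. Then $x_v=a$, and the new label of $v$ differs from that of its parent. Each patch of the new labeling therefore lies inside $T_v$ or avoids it. Those inside have positive cost. Those outside are patches of $x$, whose cost falls by $2J_v$ if they contain $\pi(v)$ and is otherwise unchanged. □

**Procedure 1** `List-Modes`

**Input:** A binary tree model and a scale δ
**Output:** Each element of $\mathcal M^\delta$, once

1. Use (3.1)–(3.3) to determine which $K_v^b$ are $a$-stable, for all $v,a,b$.
2. Push the empty set onto a stack.
3. While the stack is nonempty:
   - Pop a set $Z$ and output the labeling $x$ it encodes.
   - Compute all $\beta_v(x)$, and push each $Z\cup\{v\}$ accepted by Lemma 3.4.

### 3.4 Computing the extreme modes of a Monge model

Each edge potential is now $J_{ij}\Phi$ plus a separable matrix, with Φ Monge. Going down the tree, give a child the same label order as its parent if $J_{ij}\ge0$, and the reverse order otherwise. Then $f$ is submodular:
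$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y).\tag{3.4}$$

**Theorem 3.5.** *In the coordinatewise order, $\mathcal M^\delta$ has a least and a greatest element. Both can be computed in polynomial time.*

*Proof.* Start with the least labeling $x$. Let $y$ minimize $f$ among the labelings $y\ge x$ within distance δ of $x$. If $y\ne x$, replace $x$ by $y$ and repeat. There are at most $D(L-1)$ replacements. We maintain two invariants, both true at the start:

- (A) $f(z)\ge f(x)$ for all $z\le x$.
- (B) $x\le w$ for every mode $w$.

Every labeling between $x$ and $y$ competes in the minimization defining $y$. By (3.4) and (A), we have $f(z)\ge f(z\vee x)$ for all $z$. For $z\le y$ the right side is at least $f(y)$, so (A) is preserved.

Let $w$ be a mode. By (B), $y\vee w$ differs from $w$ only where $y$ differs from $x$, so $f(y\vee w)\ge f(w)$. Then (3.4) gives $f(y\wedge w)\le f(y)$. Since $x\le y\wedge w\le y$ and there are no ties, $y\wedge w=y$. This preserves (B).

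At termination, every $z$ within distance δ satisfies $f(z)\ge f(z\vee x)\ge f(x)$. So $x$ is a mode, and it is the least one by (B). Reversing all orders gives the greatest. □

### 3.5 Complexity

**Messages.** Evaluate (3.2) one child at a time, truncating each table at δ or at the number of nodes it covers, whichever is smaller. Merging tables for $s$ and $s'$ nodes costs $O(\min(s,\delta)\min(s',\delta))$. The two node sets are adjacent intervals in preorder. Charge the merge to pairs formed by one of the last δ nodes of the first interval and one of the first δ nodes of the second. No pair is charged twice, and its members are fewer than $2\delta$ positions apart. A full pass therefore costs $O(D\delta)$. This covers step 1, which needs two tables per node.

**Delay.** For a fixed $x$, the least patch cost is $\min_t\,(g_{x_{T_t}}(\delta)\pm J_t)$. This is a min-sum dynamic program of size $O(D\delta)$ whose solutions are the patches. A patch contains $\pi(v)$ but not $v$ exactly when it uses the constant alternative in (3.1) at $v$. The values $\beta_v(x)$ are thus min-marginals of this program, and the usual backward pass computes all of them in $O(D\delta)$ time. A stack entry is stored as one node and a pointer to the parent set. The delay is therefore $O(D\delta)$.

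**Lifetimes.** In the binary case, find the largest δ with $|\mathcal M^\delta|\ge M$ by binary search, stopping each listing after $M$ modes. Output $\mathcal M^{\delta+1}$, taken to be empty if $\delta=D$, and complete the list from $\mathcal M^\delta$. If there is no such δ, output $\mathcal M^1$. The total time is $O(MD^2\log D)$.

In the Monge case, find the largest δ at which the two extreme modes differ. Output the MAP labeling and an extreme mode distinct from it. If they never differ, the MAP labeling is the only mode. This proves the algorithmic claims of Theorem 3.1.

## 4 Hardness

Throughout Sec. 4.1–4.3, $\mathcal F$ is not binary. We first extract a few fixed potentials from $\mathcal F$. We then show how to give nodes different weights in the Hamming distance. The reduction combines these two tools.

### 4.1 Potentials available in every non-binary family

A function *isolates* a label in a triple if that label is its unique maximizer or unique minimizer on the triple.

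**Lemma 4.1.** *If $\mathcal F$ is general, there are $\Phi\in\mathcal F$ and a triple $R$ such that each label of $R$ is isolated by some contrast of Φ.*

*Proof.* Suppose first that $\mathcal F$ contains a nonseparable antisymmetric matrix $A$. Then $A(a,b)+A(b,c)+A(c,a)\ne0$ for some triple, since otherwise $A(a,b)=A(a,c)-A(b,c)$ for any fixed $c$. The contrast $A(\cdot,b)-A(\cdot,c)$ agrees on $b,c$ and isolates $a$. Rotating the three labels proves the claim.

Otherwise, every member of $\mathcal F$ is symmetric up to a separable matrix. Call a symmetric member *faithful* if no two of its rows differ by a constant. As there are no twins, the unfaithful members lie in finitely many proper subspaces of the symmetric members.

We choose a faithful Φ such that neither Φ nor $-\Phi$ is Monge in any order. If $\mathcal F$ has dimension one modulo separable matrices, any faithful member works, because $\mathcal F$ is not Monge. For larger dimension, consider the functionals $\Delta(a,b;a,b)$. A symmetric matrix on which they all vanish is separable, so two of them are independent. Choose a faithful Φ on which these two have opposite signs. On a Monge matrix, all of them are nonpositive.

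Suppose the lemma fails for Φ. Then every triple has a *middle*, meaning a label that no contrast of Φ isolates. Take a contrast $d=\Phi(\cdot,b)-\Phi(\cdot,b')$ with as many distinct values as possible. We claim that $d$ is injective.

Assume $d(a)=d(a')$ with $a\ne a'$. By symmetry, $e=\Phi(a,\cdot)-\Phi(a',\cdot)$ is a contrast, and $e(b)=e(b')$. Faithfulness gives a label $c$ with $e(c)\ne e(b)$. So a middle of $\{b,b',c\}$ is $b$ or $b'$, say $b'$. Put $d'=\Phi(\cdot,b)-\Phi(\cdot,c)$. If $d'(r)=d'(r')$, then $\Phi(r,\cdot)-\Phi(r',\cdot)$ agrees at $b$ and $c$, hence also at $b'$, and so $d(r)=d(r')$. But $d'(a)\ne d'(a')$. Thus $d'$ has more values than $d$, which proves the claim.

Order the labels as $1,\dots,L$ according to $d$. The middle of each triple must be its median, so every contrast is monotone. For $a<a'$ and $b<b'$, it follows that $\Delta(a,a';b,b')$ lies between 0 and $\Delta(1,L;b,b')$, which lies between 0 and $\Delta(1,L;1,L)$. Hence Φ or $-\Phi$ is Monge, a contradiction. □

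**Lemma 4.2.** *Suppose that no two rows and no two columns of a $3\times3$ matrix $A$ differ by a constant. By permuting columns, adding a separable matrix, and multiplying by a scalar, one can make its diagonal zero and all other entries at least one.*

*Proof.* Give a permutation σ the weight $\sum_iA(i,\sigma(i))$. We show that the minimum weight $m$ or the maximum weight $m'$ is attained only once. Suppose both are attained at least twice.

The even permutations and the odd permutations have the same total weight. We claim that the two classes have the same multiset of weights. This is clear if each contains both $m$ and $m'$. Otherwise $m<m'$ and, after negating $A$ if needed, one class has weights $m,m,s$. If $s<m'$, the other class contains $m'$ twice and has a larger total. So $s=m'$. The other class then also contains $m'$, and its total forces the weights $m,m,m'$.

There is thus a weight-preserving bijection from even to odd permutations. The six bijections between these classes are $\sigma\mapsto\sigma\tau$ and $\sigma\mapsto\tau\sigma$, where τ is a transposition. If $\sigma\mapsto\sigma\tau$ preserves weights and $\tau=(i\,j)$, then $A(i,\cdot)-A(j,\cdot)$ agrees at $\sigma(i)$ and $\sigma(j)$ for every even σ. It is therefore constant. The other type of bijection gives the same conclusion for two columns. Both contradict the hypothesis.

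After negating and permuting as needed, the identity is the unique minimizer. Subtract the diagonal entry from each row. Every directed cycle of off-diagonal entries now has positive weight, even after these entries are lowered by a sufficiently small constant. Shortest-path potentials give a separable term that makes the lowered entries nonnegative and keeps the diagonal zero. The actual entries become positive, and scaling finishes the proof. □

**Lemma 4.3.** *There are label triples $R,R'$, each named $\{-,0,+\}$, with the following properties.*

1. *Some $\Psi\in\mathcal F$ satisfies $\Psi(a,a)=0$ and $\Psi(a,b)\ge1$ for $a\ne b$ on $R\times R'$.*
2. *For $a\in\{-,+\}$, and also for $a=0$ if $\mathcal F$ is general, some member of $\mathcal F$ restricts to $(r,s)\mapsto s\,d_a(r)$ on $R\times\{0,1\}$. Here $d_a(a)=1$ and $d_a(r)<0$ for $r\ne a$.*
3. *There are $\Theta_1,\Theta_2\in\mathcal F$ such that, on $R'\times\{0,1\}$,*
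$$P(z,u)=\min_{y\in R}\,[\Theta_1(y,z)+\Theta_2(y,u)]\tag{4.1}$$
*always has a unique minimizer and vanishes except for $P(+,0),P(-,1)\in(0,\tfrac12]$.*

*In each use, $\{0,1\}$ names a suitable pair of labels.*

*Proof.* If $\mathcal F$ is general, take Φ and $R$ from Lemma 4.1. Restricted to $R$ and taken modulo constants, the columns of Φ are points of a plane. If they were collinear, all contrasts would be affine images of one function, and some label would never be isolated. Let $R'$ index three noncollinear columns.

If $\mathcal F$ is Monge, replace its generator by the symmetric Monge matrix $\Phi+\Phi^{\mathsf T}$, which is still nonseparable. The contrast $d=\Phi(\cdot,1)-\Phi(\cdot,L)$ is strictly increasing, since $\Delta(a,a';1,L)=0$ would make $a,a'$ twins. Take $R=R'=\{1,2,L\}$ and name the labels of $R$ in increasing order.

In both cases Lemma 4.2 applies to $R\times R'$ and gives property 1. We identify $R'$ with $R$ through the resulting diagonal. For property 2, take a contrast that isolates $a$, let $\{0,1\}$ be its two columns, and shift and scale it. Adding a unary term also gives
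$$\psi_a(r,s)=\mathbb 1[r=a]-s\,d_a(r),$$
which is zero if $s=\mathbb 1[r=a]$ and positive otherwise.

For property 3, it suffices to find $P$ of the form (4.1), with unique minimizers, such that $\varphi(z)=P(z,0)-P(z,1)$ is strictly increasing. We then add a multiple of $u$ to make $\varphi(0)=0$, subtract $\min_uP(z,u)$, and scale. These operations can be absorbed into $\Theta_1,\Theta_2$.

Let κ be large. In the Monge case, take $\Theta_1=\kappa\Psi$ and $\Theta_2=-u\,d(y)$. The minimizer is $y=z$, so $\varphi=d$.

In the general case, fix any $a\in R$. Take $\Theta_1=\Psi(y,z)+\theta(y)$ and $\Theta_2=\kappa\psi_a$, where $\theta(a)=0$ and $0\le\theta<1$. Then $u=1$ forces $y=a$, and $u=0$ forces $y\ne a$. Hence $\varphi(a)\ge1$, while $\varphi(z)=\theta(z)-\Psi(a,z)<0$ for $z\ne a$. A generic θ makes φ injective and the minimizers unique. Name the labels in increasing order of φ. This is allowed because property 2 holds for all three labels. □

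### 4.2 Giving nodes a mass

Call a label set $A$ *copyable* if there are a label set $A'$, a bijection $a\mapsto a'$, and $\Theta\in\mathcal F$ with $\Theta(a,a')=0$ and $\Theta(a,b')\ge1$ for $a\ne b$. Both $R$ and $R'$ are copyable. So is every pair of labels. Since they are not twins, they are the rows of a nonseparable $2\times2$ submatrix, which generates every $2\times2$ table modulo separable ones.

A *weighted model* is a tree model in which node $v$ has a copyable label set $A_v$ and an integer *mass* $1\le\mu_v\le\delta_0$. Each edge potential comes from $\mathcal F$ or is the function $P$. The distance between two labelings is the total mass of the nodes where they differ. Modes and weak modes refer to radius $\delta_0$.

**Lemma 4.4.** *A weighted model can be converted into an ordinary model over $\mathcal F$ of maximum degree three, with a scale δ and an injective potential-preserving lift of labelings. Modes lift to modes, and every weak mode of the new model is the lift of a weak mode. If masses and coefficients are polynomially bounded, so are the new size and coefficients.*

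*Proof.* Let $N$ be twice the number of nodes, and put $\delta=N\delta_0+N-1$. Replace $v$ by a path of $N\mu_v$ nodes whose label sets alternate between $A_v$ and $A_v'$. Attach each original edge to its own $A_v$-node, and place the unary term on one such node. Realize each $P$-edge by subdividing it with the node $y$ of (4.1). There are fewer than $N$ subdividing nodes.

The *range* of a term is its maximum minus its minimum. On path edges, use the copying potential multiplied by a constant exceeding the total range of the terms placed so far. Then penalize labels outside the prescribed sets by a constant exceeding the total range of all other terms. The lift copies each label along its path and gives subdividing nodes their optimal labels.

A labeling that is not a lift can be strictly improved within distance δ. If it has a forbidden label, change that label. Otherwise, if a path is inconsistent, reset its at most $N\delta_0$ nodes. Otherwise, correct a subdividing node. So every weak mode is a lift. Weighted labelings within distance $\delta_0$ have lifts within distance δ, so it is the lift of a weak mode.

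Now let $x$ lift a mode $X$, and let $x'\ne x$ be within distance δ. If $x'$ has a forbidden label or an inconsistent path, the penalties give $f(x')>f(x)$. Otherwise its paths encode a labeling $X'$ at weighted distance at most $\lfloor\delta/N\rfloor=\delta_0$ from $X$. Then $f(x')\ge f(X')\ge f(X)=f(x)$. Equality would force $X'=X$ and optimal subdividing nodes, that is, $x'=x$. □

### 4.3 The reduction

Let $H$ be a hypergraph on $\{1,\dots,n\}$ with edges of size two or three. It is NP-complete to decide whether $H$ has a *proper* coloring $u\in\{0,1\}^n$, meaning one with no monochromatic edge [8, problem SP4]. Add an isolated vertex, so that the number of proper colorings is zero or at least four.

Put $\Lambda=3n^3+1$ and $w_i=\Lambda^3+\Lambda^2i^3+\Lambda i^2+i$. Write $w(I)=\sum_{i\in I}w_i$. For every edge $e$,
$$w(I)=w(e)\ \Longrightarrow\ I=e.\tag{4.2}$$
Indeed, $w(e)<4\Lambda^3$ forces $|I|\le3$. The base-Λ digits then show that $I$ and $e$ have the same size and the same first three power sums.

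Let $W=\sum_iw_i$, $B=2W+1$ and $\delta_0=B+2$. Put $\varepsilon=\min\{P(+,0),P(-,1)\}$ and $\gamma_a=\Psi(a,0)$. Build the following weighted model, where $i$ ranges over vertices, $e$ over edges, and $a$ over $\{-,+\}$. A node and its label share one symbol.

| Node | Labels | Mass | Term |
|---|---|---|---|
| center $c$ | $R$ | $2$ | $0$ if $c=0$, and $\gamma_a(B-W)-\varepsilon/2$ if $c=a$ |
| follower $z_i$ | $R'$ | $w_i$ | $w_i\Psi(c,z_i)$ |
| switch $u_i$ | $\{0,1\}$ | $\delta_0$ | $P(z_i,u_i)$ |
| partner $u_i'$ | $\{0,1\}$ | $\delta_0$ | $\frac\varepsilon2\mathbb 1[u_i\ne u_i']$ |
| selector $s_{e,a}$ | $\{0,1\}$ | $B-w(e)$ | $-\gamma_a(B-w(e))\,s_{e,a}\,d_a(c)$ |

If $\mathcal F$ is general, lower the mass of the center to 1 and attach two more leaves to it:

- A *bonus* $t$ has mass $B+1$ and term $-\kappa_1t\,d_+(c)$. The integer $\kappa_1$ exceeds the total range of the terms in the table.
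- An *anchor* $o$ has mass 1 and term $\kappa_2\psi_0(c,o)$. The integer $\kappa_2$ makes every nonzero value of this term exceed the total range of all other terms.

Call a labeling *settled* if $z_i=c$, $P(z_i,u_i)=0$, $u_i'=u_i$ and $s_{e,a}=\mathbb 1[c=a]$ throughout. When the two extra leaves are present, we also require $t=\mathbb 1[c=+]$ and $o=\mathbb 1[c=0]$. There is one settled labeling $X^+$ with $c=+$, and one, $X^-$, with $c=-$. For each coloring $u$ there is one settled labeling $X^u$ with $c=0$, and $f(X^u)=0$.

**Theorem 4.5.** *Every weak mode is settled. The labeling $X^u$ is a mode if $u$ is proper, and is not a weak mode otherwise. If $\mathcal F$ is general, $X^-$ is not a weak mode.*

*Proof.* If $z_i\ne c$, setting $z_i=c$ lowers $f$ by at least $1-\frac12$. If $P(z_i,u_i)>0$, flipping $u_i$ lowers it by at least $\varepsilon-\varepsilon/2$. Each remaining condition says that a leaf has its unique best label. So weak modes are settled.

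In the general case, start from $X^-$ and set $c=+$ and $t=1$. This move has mass $\delta_0$, keeps the anchor term zero, and lowers $f$ by the choice of $\kappa_1$.

Now let $Y\ne X^u$ be within distance $\delta_0$ of $X^u$. If $Y$ changes a switch or a partner, it changes nothing else, and $f(Y)=\varepsilon/2$. Assume that it changes neither. If $Y$ keeps $c=0$, all terms are nonnegative and the term of any changed node is positive, so $f(Y)>0$.

It remains to consider $c=a\ne0$. If the anchor is present and unchanged, $f(Y)>0$ by the choice of $\kappa_2$. Otherwise the center, together with the anchor if present, uses mass 2. So the bonus cannot change, and the changed followers and selectors have total mass $\mu\le B$. Adding the terms gives
$$f(Y)=\gamma_a(B-\mu)+\xi+\sum_iP(z_i,u_i)-\varepsilon/2.\tag{4.3}$$
Here $\xi=0$ if all changed followers take label $a$ and all changed selectors have sign $a$. Otherwise $\xi\ge1$.

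Each of the first three terms of (4.3) is zero or at least ε. Hence $f(Y)<0$ if all three vanish, and $f(Y)>0$ otherwise.

The first term vanishes when $\mu=B$. All followers together have mass $W<B$, and any two selectors have mass at least $2(B-W)>B$. So exactly one selector changes, say for the edge $e$. By (4.2), the changed followers are exactly those of $e$. The second term then vanishes when the selector is $s_{e,a}$ and these followers take label $a$. The third vanishes when $u\equiv1$ on $e$ if $a=+$, and when $u\equiv0$ on $e$ if $a=-$.

Thus a monochromatic edge yields a strictly better neighbor. If there is no such edge, all neighbors are strictly worse. □

*Proof of hardness in Theorem 3.1.* Both decision problems are in NP, since modes can be verified. Apply Lemma 4.4 to the model above. If $H$ has a proper coloring, the result has at least four modes. If not, it has at most two weak modes in the Monge case and at most one in the general case.

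All denominators depend only on $\mathcal F$, so scaling gives polynomially bounded integer potentials. To remove ties, number the labels $0,\dots,|\mathcal L|-1$ and add $\sum_i x_i|\mathcal L|^{-i}$. This function is injective with values in $[0,1)$, so it preserves every strict inequality and both bounds. □

### 4.4 Ranking by probability

By listing $\mathcal M^\delta$, Procedure 1 also finds the $M$ most probable δ-modes of a binary model, in time $O(D\delta|\mathcal M^\delta|)$. Unless P = NP, no bound polynomial in $D$ and $M$ is possible.

**Corollary 4.6.** *Finding the second most probable δ-mode of a binary tree model of maximum degree three is NP-hard.*

*Proof.* Let $H$ be a graph with at least one edge. Use the table with $R=R'=\{0,+\}$ and only the selectors of sign $+$. Take $\Psi(a,b)=\mathbb 1[a\ne b]$, $d_+(0)=-1$, $\varepsilon=\frac12$, and the direct edge potential $P(z,u)=\frac12\mathbb 1[z=+,\,u=0]$. By the proof of Theorem 4.5, $X^u$ is a mode if $\{i:u_i=0\}$ is a vertex cover, and the only other possible weak mode is $X^+$.

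Add $\frac18\mathbb 1[u_i=0]$ at each switch. Every switch flip used in that proof changes $f$ by at least $\frac14$, so the conclusions persist. Now $f(X^u)$ is one eighth of the size of the cover, while
$$f(X^+)=B-W-\tfrac14-\sum_e(B-w(e))<0.$$
So $X^+$ is the MAP labeling, and the next most probable mode encodes a minimum vertex cover, which is NP-hard to find [8]. Lemma 4.4 and the removal of ties apply unchanged. □

## 5 Conclusion

Unless P = NP, the number of longest-lived modes that can be computed efficiently on trees is one, two, or unlimited, and the family of edge potentials determines which. Binary models admit a listing algorithm whose delay is independent of the degree and of the number of local modes. From three labels on, bounding the degree by three does not make the problem tractable.

Our reductions use a scale that grows with the tree, and they may use couplings of either sign. The classification at a fixed scale, or under sign constraints, remains open. We have not evaluated the algorithms experimentally.
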